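# The Communication Complexity of Order-Optimal Regret in Distributed Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits $N$ agents must exchange to match the regret of a centralized kernel bandit over a horizon $T$, in the worst case over kernels with a given growth of the information gain $\gamma_t$. The best known algorithm for general kernels uses $\tilde O(N\gamma_{NT})$ real numbers in total. We show that the answer is $\tilde\Theta(N+\kappa)$ bits, where $\kappa\le\sqrt{NT}$ solves $\kappa=\gamma_{NT/\kappa}$. The upper bound needs neither shared randomness nor a condition on level sets. The lower bound covers all adaptive, interactive policies, even when the downlink is free.

## 1 Introduction

### 1.1 Distributed Kernel Bandits

In a distributed kernel bandit, $N$ agents make noisy queries to an unknown function $f$ from the reproducing kernel Hilbert space (RKHS) of a known kernel. They communicate through a server. If agent $n$ queries $x_t^{(n)}$ at time $t$, the regret is
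$$R=\sum_{n=1}^N\sum_{t=1}^T\Big(\sup_x f(x)-f(x_t^{(n)})\Big).$$

Write $m=NT$. A single learner with $m$ queries has minimax regret $\tilde\Theta(\sqrt{m\gamma_m})$, where $\gamma_m$ is the maximal information gain (Valko et al., 2013; Camilleri et al., 2021; Ma and Scarlett, 2026).

Pavlovic, Salgia and Zhao (2024) asked how little communication suffices to keep this rate. Their algorithm DUETS attains it with $\tilde O(\gamma_m)$ real numbers per agent. For rough kernels this cost is nearly linear in $m$, and no matching lower bound was known.

### 1.2 Main Results

Communication is governed by the fixed point
$$\kappa_m=\min\{\kappa\in\mathbb N:\ \gamma_{\lceil m/\kappa\rceil}\le\kappa\},$$
which is $O(\min\{1+\gamma_m,\sqrt m\})$.

**Upper bound (Theorem 4.1).** For every kernel with a polynomial-size discretization, the algorithm RARE (Reporting Anomalous Residuals in Epochs) has regret $\tilde O(\sqrt{m\gamma_m})+O(N)$. Each agent sends $\tilde O(1+\kappa_m/N)$ bits, and the server broadcasts $\tilde O(\kappa_m)$ bits. Up to logarithms, the uplink cost per agent compares as follows.

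| Kernel | DUETS (reals) | RARE (bits) |
|---|---|---|
| rank $d$ | $d$ | $1+d/N$ |
| $\gamma_t\asymp t^\beta$ | $(NT)^\beta$ | $1+(NT)^{\beta/(1+\beta)}/N$ |
| arbitrary | $\gamma_{NT}$ | $1+\sqrt{T/N}$ |

**Lower bound (Theorem 4.3).** For every regular growth rate of $\gamma_t$, including each $t^\beta$ with $0<\beta<1$, there is one fixed Hölder kernel on $[0,1]$ for which this cost is optimal up to logarithms, once $N$ is more than polylogarithmic. This is a worst-case statement for each growth rate. Particular kernels may need less.

The algorithm first agrees on a rough estimate of $f$ that is accurate in mean square. It then removes the remaining error with an unbiased multilevel estimator. An agent reports a point only if the residual there is large compared with the effort spent on it, and there are few such points.

The lower bound has to deal with agents who choose their own data. An agent can spend many queries on one point and summarize them in a few bits, so arguments for passively drawn samples do not apply. We hide the optimum behind a random background function that makes precise readings of this kind useless.

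### 1.3 Related Work

The closest work is that of Pavlovic et al. (2024), which also assumes shared randomness and regular level sets. Li et al. (2022) treat contextual kernel bandits with regret $\tilde O(\gamma_m\sqrt m)$ and cost $O(N\gamma_m^3)$ per agent. For the squared exponential kernel they prove an $\tilde\Omega(N)$ bound on total communication.

For multi-armed bandits, Wang et al. (2020) obtain total cost $\tilde\Theta(N)$ by dividing the arms among the agents. For linear bandits they obtain $\tilde O(Nd)$. The lower bounds of Salgia and Zhao (2023) and Amani et al. (2023) concern the $d$-dimensional unit ball and random contexts, respectively. Zhu and Lafferty (2018) study bit budgets for nonparametric estimation from passive data.

RARE follows Camilleri et al. (2021) in combining regularized design, robust importance weighting and elimination. It also uses ridge leverage sampling (Alaoui and Mahoney, 2015) and the minimax compression argument of Moran and Yehudayoff (2016). Its levels are in the spirit of multilevel Monte Carlo (Giles, 2008). A fixed point like $\kappa_m$ appears as the statistical dimension in kernel regression (Yang et al., 2017).

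The lower bound builds on hide-and-seek problems (Shamir, 2014; Braverman et al., 2016) and on the cut-and-paste inequality of Jayram (2009). Moving along a path of nearly typical inputs is inspired by the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004).

## 2 Problem Formulation

Let $\mathcal H_k$ be the RKHS of a kernel $k$ on $\mathcal X$. We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$.

**Assumption 2.1.** $k(x,x)\le1$ and $\|f\|_{\mathcal H_k}\le1$.

**Assumption 2.2.** A query at $x$ returns $f(x)$ plus fresh zero-mean $1$-sub-Gaussian noise, whose law depends at most on $x$.

**Assumption 2.3.** For each $r$ there is a set $\mathcal U_r\subset\mathcal X$ of size $\mathrm{poly}(r)$ such that every $x$ has an $x'\in\mathcal U_r$ with $|u(x)-u(x')|\le\|u\|_{\mathcal H_k}/r$ for all $u\in\mathcal H_k$.

After each step, every agent may send a possibly empty bit string to the server, and the server may broadcast one. Let $\mathsf B_{\rm up}$ be the total number of bits sent by all agents, and $\mathsf B_{\rm down}$ the number broadcast. The total communication is their sum.

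### 2.1 Information gain

Let $\gamma_t=\sup\frac12\log\det(I+[k(x_i,x_j)]_{i,j\le t})$, where the supremum is over sequences of $t$ points. Put $g=\max\{1,4\gamma_m\}$. Since $\gamma_t$ is nondecreasing and at most $t/2$, we have $\kappa_m\le\min\{g,\lceil\sqrt m\rceil\}$.

Let $\mathcal U=\mathcal U_m$ and $K=|\mathcal U|$. On $\mathcal U$, write $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^K$. We identify $u\in\mathbb R^K$ with the function $u^\top\phi(\cdot)$. The unit ball of $\mathcal H_k$ then restricts to $\mathcal F=\{u:\|u\|\le1\}$. For a distribution $\pi$ on $\mathcal U$, let $\Sigma_\pi=\mathbb E_\pi\phi\phi^\top$ and $\|u\|_\pi^2=\mathbb E_\pi u(z)^2$.

**Lemma 2.4.** *For all $\pi$ and $t\in\mathbb N$, $\operatorname{tr}\Sigma_\pi(\Sigma_\pi+I/t)^{-1}\le4\gamma_t$.*

### 2.2 Sparse approximation

**Lemma 2.5.** *For all $\pi$ and $t\in\mathbb N$, there is a set $\mathcal S(\pi,t)\subset\operatorname{supp}\pi$ of size $\lesssim(1+\gamma_t)\log(2K)$ such that, for all $u$,*
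$$\|u\|_\pi^2\le4\max_{z\in\mathcal S(\pi,t)}u(z)^2+\|u\|^2/t.$$

**Lemma 2.6.** *For all $t\in\mathbb N$, there is a set $\mathcal C_t$ of functions on $\mathcal U$, with $\log|\mathcal C_t|\lesssim(1+\gamma_t)\log^3(2Kt)$, that approximates every $u\in\mathcal F$ uniformly to within $5/\sqrt t$.*

These lemmas are proved in Appendix A.3.

## 3 The RARE Algorithm

Let $c_0,c_1$ be large absolute constants. Let $\Lambda$ be the least odd integer above $c_0\log(2mK/\delta)$, and let $H=\max\{N,\kappa_m\}$. Epoch $j\ge1$ has parameters
$$m_j=\lceil c_1\Lambda^2g4^j\rceil,\qquad L_j=\min\{L\in\mathbb Z_{\ge0}:2^L\ge m_j/H\},\qquad s_j=2^{L_j}.$$

All parties keep a common active set $\mathcal X_j$, starting from $\mathcal X_1=\mathcal U$, and break ties by a common rule. Jobs of each type are dealt evenly among the agents on a fixed schedule. An idle agent queries any active point. While $m_j\le m/2$ and time remains, they run the following steps.

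**1. Design.** Let $\pi_j$ maximize $\log\det(\Sigma_\pi+I/m)$ over distributions on $\mathcal X_j$. Put
$$w_x(z)=\phi(x)^\top(\Sigma_{\pi_j}+I/m)^{-1}\phi(z).$$

**2. Rough estimate.** Each $z\in\mathcal S(\pi_j,s_j)$ is queried $s_j$ times by one agent. The mean is clipped to $[-1,1]$, rounded to a multiple of $1/m$, uploaded and broadcast. Let $\hat f\in\mathcal F$ match all these values to within $2\sqrt{\Lambda/s_j}$. If there is no such function, set $\hat f=0$.

**3. Residuals.** For each of $\Lambda$ repetitions and each level $l=0,\dots,L_j$, there are $n_l=\lceil m_j/2^l\rceil$ tasks. A level-$l$ task is run by one agent as follows.

- Draw $z\sim\pi_j$ privately and run tests $i=0,\dots,l$.
- Test $i<L_j$ takes $2^i$ fresh samples at $z$. It *fires* if their mean differs from $\hat f(z)$ by more than $2\sqrt{\Lambda/2^i}$. Test $L_j$ always fires.
- If test $l$ is the first to fire, take $2^l$ fresh samples and subtract $\hat f(z)$ from their mean. Round the result at random, without bias, to an adjacent multiple of $2^{-l/2}$, and call it $Y$. Upload $Y$, $z$, the level and the repetition.
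- Otherwise set $Y=0$ and send nothing.

**4. Estimation.** For each repetition and each $x\in\mathcal X_j$, the server computes
$$\hat f(x)+\sum_{l=0}^{L_j}\frac1{n_l}\sum_{\text{level-}l\text{ tasks}}w_x(z)Y.\tag{1}$$
Let $\bar f_j(x)$ be the median over repetitions.

**5. Elimination.** The server picks $u\in\mathcal F$ within $2^{-j}$ of $\bar f_j$ on $\mathcal X_j$, or $u=0$ if there is none. It broadcasts the index of some $\tilde u\in\mathcal C_{25\cdot4^j}$ within $2^{-j}$ of $u$. All parties set
$$\mathcal X_{j+1}=\{x\in\mathcal X_j:\tilde u(x)\ge\max_{\mathcal X_j}\tilde u-6\cdot2^{-j}\}.$$

After the last epoch, the agents query any active point. We make no claim of computational efficiency.

## 4 Performance Analysis

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for all $N$, $T$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. RARE satisfies*
$$R\lesssim\Lambda^3\sqrt{m(1+\gamma_m)}+N,\qquad \mathsf B_{\rm down}\lesssim\Lambda^4\kappa_m,$$
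*and every agent sends $\lesssim\Lambda^4(1+\kappa_m/N)$ bits.*

The additive $N$ is the order of the regret incurred in the first time step. The theorem follows from the next lemma and a count of epoch lengths. Both are in Appendix A.

**Lemma 4.2.** *With probability at least $1-\delta$, in every epoch, $|\bar f_j-f|\le2^{-j}$ on $\mathcal X_j$ and each agent sends $\lesssim\Lambda^3H/N$ bits.*

For the converse, call $\Gamma:[1,\infty)\to[1,\infty)$ a *profile* with exponent $\beta\in(0,1)$ if $\Gamma(1)=1$, $\Gamma$ is nondecreasing, and $\Gamma(t)/t^\beta$ is nonincreasing. Let $\kappa^\Gamma_m\in[1,\sqrt m]$ solve $\kappa=\Gamma(m/\kappa)$. If $\gamma_t=\tilde O(\Gamma(t))$, then $\kappa_m=\tilde O(\kappa_m^\Gamma)$.

**Theorem 4.3.** *For every profile $\Gamma$ there is a Hölder continuous kernel on $[0,1]$ that satisfies $k(x,x)\le1$, Assumption 2.3 and $\gamma_t\lesssim\Gamma(t)\log^5(2t)$, and has the following property.*

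*Let the noise be standard Gaussian. Let $\rho\ge1$, $m\ge m_0$ and $N\ge(\rho\log m)^{c_*}$, where $m_0$ and $c_*$ depend only on $\beta$. Then for every policy there is an $f$ with $\|f\|_{\mathcal H_k}\le1$ such that*
$$\Pr\left(R\le\rho\sqrt{m\Gamma(m)}\ \text{ and }\ \mathsf B_{\rm up}\le\frac{N+\kappa_m^\Gamma}{(\rho\log m)^{c_*}}\right)<0.9.$$
*The policy may use shared randomness, unlimited downlink, and the timing of its messages.*

Suppose $N$ grows faster than every power of $\log m$ and $N\le T\,\Gamma(m)$. The two theorems then show that, over kernels with $\gamma_t=\tilde O(\Gamma(t))$, the worst-case total communication needed for regret $\tilde O(\sqrt{m\Gamma(m)})$ is
$$\tilde\Theta(N+\kappa_m^\Gamma).$$
For $\Gamma(t)=t^\beta$ this is $\tilde\Theta\big(N+(NT)^{\beta/(1+\beta)}\big)$. The exponent $c_*$ is large, and we have not optimized it.

*Proof sketch.* Each arm belongs to $w$ random sets, called cells. The reward is a Gaussian background plus a small increment on each cell that contains the best arm.

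Raising a single cell barely changes the messages. If the cell is queried lightly, this follows from the bit budget. If it is queried heavily, then typically almost all those queries go to one arm. The increment then looks like a likely change of the background, and the bit budget applies again.

For a small group of agents, the effects of different cells nearly add. The cut-and-paste inequality then combines the groups. The full proof is in Appendix B.

## Appendix A. The Upper Bound

### A.1 Proof of Theorem 4.1

If the horizon ends inside an epoch, we analyze the run with that epoch completed. Work on the event of Lemma 4.2.

In Step 5, $f$ is feasible, so $|\tilde u-f|\le3\cdot2^{-j}$ on $\mathcal X_j$. Hence the best point of $\mathcal U$ is never removed, and every point of $\mathcal X_j$ is within $24\cdot2^{-j}$ of it in value. Restricting to $\mathcal U$ adds at most $1$ to the regret.

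Either $s_j=1$ or $s_j\le2m_j/H\le m/\kappa_m$. In both cases,
$$\gamma_{s_j}\le\kappa_m,\qquad(1+\gamma_{s_j})s_j\lesssim m_j,\qquad s_j\le1+2m_j/N.$$
Step 2 therefore takes $\lesssim s_j+\Lambda m_j/N$ time steps. A level-$l$ task uses at most $3\cdot2^l$ queries, and $n_l\le3m_j/2^l$. So level $l$ takes $\lesssim2^l+\Lambda m_j/N$ steps.

There are at most $\Lambda$ levels. Thus epoch $j$ has length $\lesssim1+\Lambda^2m_j/N$ and regret $\lesssim2^{-j}N+\Lambda^4g2^j$. Every epoch that is run has $2^j\lesssim\sqrt{m/g}/\Lambda$, so these regrets sum to $\lesssim N+\Lambda^3\sqrt{mg}$. The first $j$ with $m_j>m/2$ has $2^{-j}\lesssim\Lambda\sqrt{g/m}$, so the remaining steps cost $\lesssim\Lambda\sqrt{mg}$.

Step 2 broadcasts $\lesssim\Lambda^2\kappa_m$ bits. Since $25\cdot4^j\le m/g\le m/\kappa_m$, Lemma 2.6 shows that Step 5 broadcasts $\lesssim\Lambda^3\kappa_m$ bits. There are at most $\Lambda$ epochs, which gives both communication bounds. ∎

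### A.2 Proof of Lemma 4.2

Condition on the past. Each failure event below has probability $e^{-\Omega(\Lambda)}$. There are $\mathrm{poly}(m,K)$ of them, so a union bound suffices.

Outside such an event, $f$ is feasible in Step 2. The residual $r=f-\hat f$ has $\|r\|\le2$, and Lemma 2.5 gives
$$\|r\|_{\pi_j}^2\lesssim\Lambda/s_j.\tag{2}$$
Now condition on $\hat f$.

*Bias.* Let $A=\Sigma_{\pi_j}+I/m$. First-order optimality of $\pi_j$ and Lemma 2.4 give, for $x\in\mathcal X_j$,
$$\mathbb E_{\pi_j}w_x^2\le\phi(x)^\top A^{-1}\phi(x)\le\operatorname{tr}A^{-1}\Sigma_{\pi_j}\le g.$$
Let $p_l(z)$ be the probability that test $l$ is the first to fire at $z$. Then $\sum_lp_l(z)=1$, and a level-$l$ task has $\mathbb E[Y\mid z]=p_l(z)r(z)$. So (1) has mean
$$\hat f(x)+\mathbb E_{\pi_j}[w_xr]=f(x)-\phi(x)^\top A^{-1}r/m.$$
By Cauchy–Schwarz, the bias is at most $2\sqrt{g/m}$.

*Variance.* We claim that $p_l(z)r(z)^2\lesssim\Lambda2^{-l}$. This is clear if $l=0$ or $|r(z)|\le4\sqrt{\Lambda/2^{l-1}}$. Otherwise test $l-1$ fails to fire with probability at most $2\exp(-2^{l-1}r(z)^2/8)$, and the claim follows again.

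Thus $\mathbb E[Y^2\mid z]\lesssim\Lambda2^{-l}$, and (1) has variance $\lesssim\Lambda^2g/m_j$. For large $c_1$, Chebyshev's inequality puts each repetition within $2^{-j}$ of $f(x)$ with probability at least $3/4$. Hoeffding's inequality then gives the claim for the median.

*Bits.* By (2) and Markov's inequality, a task of level $l<L_j$ reports with probability at most
$$\pi_j\big(|r|>\sqrt{\Lambda/2^l}\big)+2e^{-\Lambda/2}\lesssim2^l/s_j.$$
The bound $2^l/s_j$ also holds trivially for $l=L_j$.

An agent has at most $1+\Lambda n_l/N$ tasks of level $l$. Its expected number of reports at that level is therefore $\lesssim1+\Lambda m_j/(Ns_j)\lesssim\Lambda H/N$. Since $H\ge N$, Chernoff's bound gives the same order for the actual number.

Outside a failure event $|Y|\le3+\sqrt\Lambda$, so a report takes $\lesssim\Lambda$ bits. Summing over levels gives $\lesssim\Lambda^3H/N$ bits. Step 2 adds $\lesssim\Lambda^2H/N$. ∎

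### A.3 Proofs of Lemmas 2.4–2.6

*Lemma 2.4.* Draw $z_1,\dots,z_t$ independently from $\pi$, and let
$$\sigma_i^2=\phi(z_i)^\top\Big(I+\sum_{j<i}\phi(z_j)\phi(z_j)^\top\Big)^{-1}\phi(z_i)\le1.$$
Then $\gamma_t\ge\frac12\sum_i\log(1+\sigma_i^2)\ge\frac14\sum_i\sigma_i^2$. Operator convexity of the inverse gives $\mathbb E\sigma_i^2\ge\operatorname{tr}\Sigma_\pi(I+t\Sigma_\pi)^{-1}$. Sum over $i$. ∎

*Lemma 2.5.* Let $A=\Sigma_\pi+I/t$, $\ell(z)=\phi(z)^\top A^{-1}\phi(z)$ and $d=\mathbb E_\pi\ell\le4\gamma_t$. We may assume $d>0$. Draw $z$ from $\pi'(z)=\pi(z)(d+\ell(z))/(2d)$. The matrix
$$A^{-1/2}\Big(\tfrac{\pi(z)}{\pi'(z)}\phi(z)\phi(z)^\top+I/t\Big)A^{-1/2}$$
is positive semidefinite, has mean $I$, and has norm at most $2d+1$.

By the matrix Chernoff bound (Tropp, 2012), the average of $n$ independent copies has least eigenvalue below $1/2$ with probability at most $Ke^{-n/(8(2d+1))}$. So for some $n\lesssim(1+d)\log(2K)$ there is a sample whose average is $\succeq I/2$. Since $\pi/\pi'\le2$, this sample satisfies
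$$\tfrac12(\|u\|_\pi^2+\|u\|^2/t)\le2\max_iu(z_i)^2+\|u\|^2/t.\qquad∎$$

*Lemma 2.6.* For each set $\mathcal S$ of the size allowed in Lemma 2.5, classify $u\in\mathcal F$ by the vector $(\lfloor\sqrt t\,u(z)\rfloor)_{z\in\mathcal S}$. Keep one representative of each class. The logarithm of the total number of representatives is $\lesssim(1+\gamma_t)\log^2(2Kt)$.

Fix $u$. For every $\pi$, some representative $u'$ has $\|u-u'\|_\pi^2\le8/t$, and so $\pi(|u-u'|>5/\sqrt t)\le1/3$. By the minimax theorem, there is a random representative that is within $5/\sqrt t$ of $u$ at each point with probability at least $2/3$.

By Hoeffding's inequality, the pointwise median of some $O(\log 2K)$ representatives is this close at all points. Let $\mathcal C_t$ consist of all such medians. ∎

## Appendix B. The Lower Bound

Notation in this appendix is independent of Appendix A. Let $M$ and $b$ be powers of two, with $M\ge M_0(\beta)$ and $\log^6M\le b\le\sqrt M$. Put
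$$\lambda=\log^2M,\qquad J=b^{20},\qquad K=M^4.$$
Limits are taken as $M\to\infty$, uniformly in the other parameters.

A quantity is *negligible* if it is $M^{-\omega(1)}$. Let $\xi_t$ be conditionally standard Gaussian, let $\delta_t$ be predictable, and fix $v>0$. Outside an event of probability $2e^{-\lambda/2}$,
$$\Big|\sum_{r\le t}\delta_r\xi_r\Big|\le\sqrt{\lambda v}\quad\text{for all $t$ with }\sum_{r\le t}\delta_r^2\le v.\tag{3}$$
We use (3) for $\mathrm{poly}(M)$ choices of $(\delta,v)$ and omit negligible additive terms. This is justified because each variable involved either has polynomially bounded second moment, or is such a variable times a likelihood ratio. In the second case, (3) is applied under both laws.

### B.1 The kernel

Let
$$\kappa=\kappa_M^\Gamma,\qquad s=M/\kappa,\qquad d=\Gamma(M/b),\qquad\epsilon_0^2=bd/M\ge b^{1-\beta}\Gamma(M)/M.$$
By Hoeffding's inequality for random sign vectors, $\mathbb R^n$ contains $K$ unit vectors whose pairwise squared inner products are at most $6\log K/n$. Call such vectors *incoherent*.

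We define two blocks, each with arms $i\in[K]$. A block has a background $F$, a height $\epsilon\ge\epsilon_0$, and functions $\mu_x$ for $x\in[K]$. These satisfy $\mu_x(x)=\epsilon$ and $|\mu_x(i)|\le\epsilon/4$ for $i\ne x$.

**Dense block.** Take incoherent $\psi_i'\in\mathbb R^{\lceil\lambda d\rceil}$ and give arm $i$ the feature $\epsilon_0\psi'_i$. Set $F=0$ and $\mu_x(i)=\epsilon_0\langle\psi'_x,\psi'_i\rangle$. Then $\mu_x$ has RKHS norm at most $1$, and $\mu_x(i)^2\le b/M$ for $i\ne x$.

**Masked block.** This block is defined when $\kappa\ge J^{50}$. Set
$$a^{-2}=J^{40}\lceil s\rceil,\quad w=\lceil\epsilon_0/a\rceil,\quad Q=wMa^2,\quad q=\lceil Q/b\rceil,\quad D=\lceil\kappa\rceil,\quad\tau^2=\frac1{16s}.$$
Take incoherent $\psi_i\in\mathbb R^D$, and let $\chi^2=6\log K/D$. Using $bd\ge\Gamma(M)\ge\kappa$, we get
$$J^{20}\le w\le q/J^8,\quad Q/q\le b,\quad wq\le8d\le M,\quad Ma^2\ge J^9,\quad \max\{a^2/\tau^2,\,Ma^2\chi^2\}\le J^{-8}.\tag{4}$$

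Choose $w$ partitions of $[K]$, each into $q$ *cells*, with two properties.

- **(P1)** Any $j\le3$ cells from different partitions share at most $2Kq^{-j}$ arms.
- **(P2)** For every set $\mathcal I$ of arms, at most $2|\mathcal I|\log K+2|\mathcal I|^2w/q$ cells contain two or more arms of $\mathcal I$.

Independent uniform assignments have both properties with positive probability. Chernoff's bound gives (P1), since $Kq^{-3}\ge M$. For (P2), expose the $w|\mathcal I|$ assignments in order. Each repeats an earlier cell with conditional probability at most $|\mathcal I|/q$. The number $X$ of repeats thus has $\mathbb Ee^X\le e^{2|\mathcal I|^2w/q}$. So (P2) fails for $\mathcal I$ with probability at most $K^{-2|\mathcal I|}$, and a union bound applies.

Give arm $i$ the feature $\sqrt{D/s}\,\psi_i\oplus2a\sqrt w\,(1_c(i))_c$, where $c$ ranges over cells. Define
$$F=F_\theta=\langle\psi_\cdot,\theta\rangle,\quad\theta\sim\mathcal N(0,\tau^2I_D),\qquad\mu_x=a\sum_{c\ni x}1_c.$$
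Here $\epsilon=wa\le2\epsilon_0$. By (P2), $\mu_x(i)\le a(4\log K+8)\le\epsilon/4$ for $i\ne x$. The function $\mu_x$ has RKHS norm at most $1/2$. With probability $1-o(1)$, $F_\theta$ also has norm at most $1/2$, and $\max_i|F_\theta(i)|\le\tau\sqrt\lambda$.

**One kernel for all blocks.** List the blocks in order of $M$ and give them orthogonal feature spaces. Split $[1/(j+1),1/j]$ into $K$ equal intervals for the $j$th block. On the $i$th interval, let the feature map be the feature of arm $i$ times a tent function of height one. Let it vanish at $0$.

The map of a block is $M^5$-Lipschitz and has squared norm $\lesssim\Gamma(\sqrt M)/\sqrt M\le M^{-(1-\beta)/2}$. The whole map is therefore Hölder of exponent $(1-\beta)/24$, with norm at most $1$ for large $M_0$. Uniform grids satisfy Assumption 2.3.

Each of the three feature components has dimension $\lesssim\lambda\Gamma(u)$ and squared norm $\lesssim\Gamma(u)/u$, where $u=s$ or $u=M/b$. For $t\le u$, the trace bound gives information gain $\lesssim\Gamma(t)$. For $t>u$, the rank bound gives $\lesssim\lambda\Gamma(t)\log(2t)$.

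There are $O(\log^22t)$ blocks with $M\le t^2$. The remaining blocks together have diagonal $\lesssim\Gamma(t)/t$. Information gain is subadditive under sums of kernels, so $\gamma_t\lesssim\Gamma(t)\log^5(2t)$.

### B.2 Proof of Theorem 4.3

Choose $M\in[m,2m)$, and let $b$ be the least power of two with $b^{1-\beta}\ge(\rho\log M)^6$. Take $c_*=7000/(1-\beta)$. For large $m$,
$$N\ge(\rho\log m)^{c_*}\ge J^{50}.$$
Use the masked block if $\kappa\ge N$, and the dense block otherwise. The bit budget $B$ in the theorem satisfies $1\le B\le2\max\{N,\kappa\}/J^{50}$.

Suppose some policy meets both bounds with probability at least $0.9$ for every $f$ in the unit ball.

**Reduction to identifying $x$.** Turn the policy into a protocol on the arms of the block, as follows.

- A query with tent height $\alpha$ is simulated from an observation $y$ of its arm by $\alpha y+\sqrt{1-\alpha^2}\,\xi'$, with a fresh standard Gaussian $\xi'$. Outside the block, use $\alpha=0$ and any arm.
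- All uplink messages are public, and agents speak in a fixed order within each step.
- All agents fall silent once $\lfloor B\rfloor$ bits have been sent.
- At the end, the arm of one uniformly chosen query is announced.

The transcript $\Pi$ lists each bit with its time and sender, followed by the announced arm. It takes at most $(2M+1)^BK\le e^h$ values, where $h=\lambda B$.

Let $x$ be uniform on $[K]$ and let $f=F+\mu_x$. Since $\epsilon^2\ge b^{1-\beta}/s$, we have $\tau\sqrt\lambda\le\epsilon/16$. So with probability $1-o(1)$, $f$ is in the unit ball and every query outside the interval of $x$ costs at least $\epsilon/2$. Also $\rho\sqrt{m\Gamma(m)}=o(m\epsilon)$. The announced arm therefore equals $x$ with probability at least $0.9-o(1)$.

Under $f=F$, it equals $x$ with probability $1/K$. We reach a contradiction by showing that the two laws of $\Pi$ are $o(1)$ apart, on average over $F$ and $x$. We do this for each fixed value of all the coins, so from now on the protocol is deterministic.

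**Cut and paste.** Order the queries by time and agent. Write $i_t$ for the arm, $y_t$ for the answer, and $\xi_t=y_t-F(i_t)$. Let $\mathbb P$ and $\mathbb E$ refer to the *null law*, under which $f=F$ and $x$ is independent of everything else.

Divide the agents into $G$ groups whose sizes differ by at most one. Let $A_n(f,\pi)$ be the probability that group $n$, run on $f$ and fed the other messages of $\pi$, produces its own part of $\pi$. The groups have independent noise. So if group $n$ is run on $f_n$, transcript $\pi$ has probability $\prod_nA_n(f_n,\pi)$.

We use the following result (Jayram, 2009; see Braverman et al., 2016, Lemma 2). If $P_S(\pi)=\prod_nA_n^{1\{n\in S\}}(\pi)$ is a probability distribution for every $S\subset[G]$, then the squared Hellinger distance satisfies
$$\mathrm{Hel}^2(P_\emptyset,P_{[G]})\lesssim\sum_n\mathrm{Hel}^2(P_\emptyset,P_{\{n\}}).$$

Adding $\nu$ to the function seen by group $n$ alone gives the data and the transcript the likelihood ratios
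$$L_n(\nu)=\exp\sum_{t\text{ in group }n}\big(\nu(i_t)\xi_t-\nu(i_t)^2/2\big),\qquad R_n(\nu)=\frac{A_n(F+\nu,\Pi)}{A_n(F,\Pi)}=\mathbb E[L_n(\nu)\mid F,x,\Pi].$$

Let $\Psi(z)=z^2/2$ for $|z|\le1$, and $\Psi(z)=|z|-1/2$ otherwise. This function is convex and $1$-Lipschitz, and $\frac12(\sqrt r-1)^2\le\Psi(r-1)$. It therefore suffices to prove
$$\sum_n\mathbb E\,\Psi(R_n(\mu_x)-1)=o(1).\tag{5}$$

**The dense block.** Take $G=N$ and $\iota=b/N$. Let $\mu'$ be $\mu_x$ with its value at $x$ replaced by $0$. Each agent has $\sum_t\mu'(i_t)^2\le\iota$. By (3), $|L_n(\mu')-1|\lesssim\sqrt{\lambda\iota}$ outside a negligible event.

The runs on $\mu'$ and $\mu_x$ agree until agent $n$ queries $x$. Hence
$$\mathbb E|L_n(\mu_x)-L_n(\mu')|\le2\,\mathbb E[L_n(\mu');\ n\text{ queries }x]\le4T/K.$$
So we may replace $\mu_x$ by $\mu'$ in (5).

Fix $\pi$ and write $A=A_n(0,\pi)$. In the run of agent $n$ fed with $\pi$, the variable $L_n(\mu')-1$ has mean zero and second moment at most $e^\iota-1$. If $A\ge1/2$, Cauchy–Schwarz on the event that the agent deviates from $\pi$ gives $(R_n(\mu')-1)^2\lesssim\iota(1-A)$. If $A<1/2$, use the pointwise bound on $L_n(\mu')$. Together,
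$$\sum_n\mathbb E\Psi(R_n(\mu')-1)\lesssim\lambda\iota\,\mathbb E\sum_n\log\frac1{A_n(0,\Pi)}\le\lambda\iota h=o(1).$$
The last expectation is the entropy of $\Pi$, which is at most $h$.

**The masked block.** Take $G=b^8$. Here $h\le2\lambda\kappa/J^{50}\le Ma^2/J^2$. We prove two lemmas below.

**Lemma B.1.** *For each $n$, $\ \sum_c\mathbb E|R_n(a1_c)-1|\lesssim G\lambda bQ/J$.*

**Lemma B.2.** *For each $n$, the variable $Z=L_n(\mu_x)-1-\sum_{c\ni x}(L_n(a1_c)-1)$ satisfies $\mathbb E\Psi(Z)=o(1/G)$.*

By Jensen's inequality and (P1),
$$\mathbb E\Psi(R_n(\mu_x)-1)\le\mathbb E\Psi(Z)+\frac2q\sum_c\mathbb E|R_n(a1_c)-1|.$$
Summing over $n$ gives $o(1)+O(G^2\lambda b^2/J)=o(1)$. This proves (5) and the theorem. ∎

### B.3 Proof of Lemma B.1

Define the integers
$$t_1=J^{-8}a^{-2},\qquad t_2=J^{-2}a^{-2},\qquad t_3=b^{-1}a^{-2},\qquad t_4=J^2a^{-2}.$$
Let $N_i$ and $N_c$ count the queries of all groups to arm $i$ and to cell $c$. Call $c$ *crowded* if $N_c-\max_{i\in c}N_i>t_1$. A crowded cell stays crowded.

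For $0\le u\le a$, let $\mathbb P_{c,u}$ be the law under which $\theta$ has its prior and all groups see $F_\theta+u1_c$.

**Step 1: few cells are crowded.** Fix any query sequence. Put each arm $i$ in a set $\mathcal I$ independently with probability $\min\{1,N_i/t_1\}$.

Sort the arms of a crowded cell by count and deal them alternately into two parts. Each part has at least $t_1/2$ queries. So the cell contains two arms of $\mathcal I$ with probability at least $(1-e^{-1/2})^2$.

We have $\mathbb E|\mathcal I|\le J^8Ma^2$ and $\mathbb E|\mathcal I|^2\le2(J^8Ma^2)^2$. By (P2) and (4), the number of crowded cells is
$$\lesssim Ma^2(J^8\log K+bJ^{16})\lesssim Q/J^3.$$

**Step 2: absorbing the shift into the background.** Fix $i\in c$. Under $\mathbb P_{c,u}$, the pair $(\theta+u\psi_i,\text{data})$ has the following density with respect to the null law of $(\theta,\text{data})$:
$$\Xi_i=\exp\Big(\frac{u\langle\theta,\psi_i\rangle}{\tau^2}-\frac{u^2}{2\tau^2}+\sum_t\big(\delta(i_t)\xi_t-\delta(i_t)^2/2\big)\Big),\qquad\delta(j)=u\big(1_c(j)-\langle\psi_i,\psi_j\rangle\big).$$
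Note that $\delta(i)=0$. While at most $t_1$ queries to $c\setminus\{i\}$ have been answered, (4) gives $u^2/\tau^2+\sum_t\delta(i_t)^2\le5J^{-8}$. Throughout that time, outside an event negligible under both laws,
$$|\Xi_i-1|\lesssim\sqrt\lambda\,J^{-4}.\tag{6}$$

Stop when a query that would make $c$ crowded has been chosen but not answered, or at the end if there is no such query. Split according to the most queried arm of $c$ at that moment. By (6), any event determined by the stopped data is at most twice as likely under $\mathbb P_{c,u}$ as under $\mathbb P$.

Since $\sum_cN_c\le wM$, Step 1 now gives
$$\sum_c\mathbb P_{c,u}(c\text{ crowded})\lesssim\frac Q{J^3},\qquad\sum_c\mathbb P_{c,u}(N_c>t)\lesssim\frac Q{a^2t}\quad(t\le t_4).\tag{7}$$

**Step 3: a path on which all groups move together.** Fix $\theta$, $\pi$ and $c$. Let $\tilde A_j(u)$ be the probability that group $j$, run on $F_\theta+u1_c$, follows $\pi$ and makes at most $t_4$ queries to $c$. Let $\underline A_j(u)=\min_{0\le v\le u}\tilde A_j(v)$.

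The product $\prod_j\underline A_j(a)$ is at most the probability of $\pi$ under the null law. It is also at most that probability when only group $n$ is shifted by $a1_c$. For almost every $u$,
$$-\frac d{du}\prod_j\underline A_j(u)\le\sum_j|\tilde A_j'(u)|\prod_{j'\ne j}A_{j'}(F_\theta+u1_c,\pi).$$
Integrate over $u$, sum over $\pi$ and average over $\theta$. This gives
$$\tfrac12\mathbb E|R_n(a1_c)-1|\le\mathbb P(N_c>t_4)+\sum_j\int_0^a\mathbb E_{c,u}[\omega_c(\theta,\Pi)S_c]\,du.\tag{8}$$
Here $\omega_c(\theta,\pi)$ is the sign of $\tilde A_j'(u)$. The variable $S_c$ is the sum of the noises $\xi_t-u$ over the queries of group $j$ to $c$, set to zero if there are more than $t_4$ of them.

By (7) and (8), it remains to show, for fixed $j$ and $u$, that
$$\sum_c\mathbb E_{c,u}[\omega_cS_c]\lesssim\lambda b\,\Delta,\qquad\text{where }\Delta=\frac Q{aJ}.\tag{9}$$

The bit budget enters through the standard maximal inequality. Suppose that for each fixed $\theta$ and $\pi$, $X^\pi$ is a null martingale with at most $M$ increments, each conditionally $\sigma w$-sub-Gaussian. Then
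$$\mathbb EX^\Pi\le\mathbb E\max_\pi X^\pi\le\sigma w\sqrt{2Mh}\lesssim\sigma\Delta.\tag{10}$$

**Step 4: proof of (9).** Number the queries to $c$ by all groups in order. If there are at least $t_2$ of them, let the *owner* $o_c$ be the most queried arm among the first $t_2$, with ties broken by index.

If $c$ has an owner and is never crowded, the owner has at least $t_2-t_1>t_1$ queries. It is then also the most queried arm at the end, so at most $t_1$ queries go to $c\setminus\{o_c\}$.

Split the noises of group $j$ among the first $t_4$ queries to $c$ into three sums:

- $S_c^{(1)}$ covers the first $t_2$ queries;
- $S_c^{(2)}$ covers later queries to the owner;
- $S_c^{(3)}$ covers the other later queries.

By (3), each of these sums and $S_c$ is at most $\sqrt{\lambda t_4}$ in absolute value. Their total equals $S_c$ unless $N_c>t_4$. By (7), replacing $S_c$ by the total changes the left side of (9) by $\lesssim\sqrt{\lambda t_4}\,Q/J^2=\sqrt\lambda\,\Delta$.

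Likewise, the events that cells are crowded contribute $\lesssim\sqrt{\lambda t_4}\,Q/J^3\le\Delta$, under either $\mathbb P_{c,u}$ or $\mathbb P$.

*The third sum.* It vanishes unless $N_c>t_2$, and it has at most $t_1$ terms if $c$ is not crowded. Its contribution is $\lesssim\Delta+\sqrt{\lambda t_1}\,QJ^2\lesssim\Delta$.

*The second sum.* On the event $o_c=i$, use the change of variables from Step 2. Since $F_\theta(i)+u=F_{\theta+u\psi_i}(i)$, it turns $S_c^{(2)}$ into the corresponding sum $\hat S_c$ of null noises. Thus
$$\mathbb E_{c,u}\big[\omega_cS_c^{(2)};\text{ not crowded}\big]=\mathbb E\big[\Xi_{o_c}\,\omega_c(\theta-u\psi_{o_c},\Pi)\,\hat S_c;\text{ not crowded}\big].$$
By (6) and (7), replacing $\Xi_{o_c}$ by $1$ changes the sum over $c$ by
$$\lesssim\sqrt\lambda J^{-4}\cdot\sqrt{\lambda t_4}\cdot QJ^2=\lambda\Delta.$$
After restoring the crowded events, what remains is $\mathbb EX^\Pi$, where
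$$X^\pi=\sum_c\omega_c(\theta-u\psi_{o_c},\pi)\,\hat S_c.$$
The owner is known before any term of $\hat S_c$ is observed, and each query lies in $w$ cells. So $X^\pi=\sum_t\alpha_t\xi_t$ with predictable $|\alpha_t|\le w$. By (10), $\mathbb EX^\Pi\lesssim\Delta$.

*The first sum.* Let $\mathbb P'_{c,u}$ be $\mathbb P_{c,u}$ with the shift switched off after the first $t_3$ queries to $c$. The two laws agree on $\{N_c\le t_3\}$. By (7), passing to $\mathbb P'_{c,u}$ changes the sum over $c$ by $\lesssim\sqrt{\lambda t_2}\,Qb=\sqrt\lambda\,b\Delta$.

Let $\ell$ be the likelihood ratio process of $\mathbb P'_{c,u}$ against $\mathbb P$. Then $D_c=\ell S_c^{(1)}$ is a null martingale, and $\mathbb E'_{c,u}[\omega_cS_c^{(1)}]=\mathbb E[\omega_cD_c]$.

The process $D_c$ moves only at the first $t_3$ queries to $c$. Its increment there is
$$\ell_{t-1}\big[S^{(1)}_{c,t-1}(E_t-1)+I_tE_t(\xi_t-u)\big],\qquad E_t=e^{u\xi_t-u^2/2},$$
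where $I_t$ indicates that query $t$ belongs to $S_c^{(1)}$.

Outside a negligible event, $\ell\le2$, $|S_c^{(1)}|\le1/a$ and $|\xi_t|\le\sqrt\lambda$ at all times. The increments are then $\lesssim\sqrt\lambda$. Truncating them at this level and recentering changes each $D_c$ negligibly in $L^1$, and this operation does not depend on $\pi$. So (10), applied to $\sum_c\omega_c(\theta,\pi)D_c$, gives $\lesssim\sqrt\lambda\,\Delta$.

These bounds together prove (9). ∎

### B.4 Proof of Lemma B.2

Sums over $t$ now range over the at most $2M/G$ queries of group $n$. Put $\iota=b/G=b^{-7}$ and $\eta=b^{-2}$. Write $\mu=\mu_x$, $L=L_n(\mu)$ and $\ell_c=L_n(a1_c)$. Define
$$V=\sum_t\mu(i_t)^2,\quad V_c=a^2\sum_t1_c(i_t),\quad W_c=V-V_c,\quad X=V-\sum_{c\ni x}V_c,\quad Y_c=(1+\ell_c)1\{V_c>\eta\}.$$

**Moments.** Fix the data and average over $x$. The sum of $V_c$ over all cells is at most $2\iota q$. Expand $\mu^2$ as a sum over pairs of cells and use (P1) and (4). This gives
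$$\mathbb E_x[W_c1_c(x)]\lesssim\frac{Ma^2}G\Big(\frac w{q^2}+\frac{w^2}{q^3}\Big)\lesssim\frac\iota q,\qquad\mathbb E_xX\lesssim\frac{\iota w}q\le\iota^2.$$

When $V_c$ first exceeds $\eta$, it is at most $2\eta$, so $\ell_c\le2$ at that time by (3). Optional stopping gives $\mathbb EY_c\le3\,\mathbb P(V_c>\eta)\le3\,\mathbb EV_c/\eta$.

From here on, sums over $c$ range over cells containing $x$. Neither $V_c$ nor $Y_c$ depends on $x$, so
$$\mathbb EV\lesssim\iota,\quad\mathbb E\sum_cV_cW_c\lesssim\iota^2,\quad\mathbb E\sum_cY_c\lesssim\frac\iota\eta,\quad\mathbb E\sum_cY_cW_c\lesssim\frac{\iota^2}\eta.\tag{11}$$

**Concentration.** Let $\delta$ be $\mu$, $a1_c$ or $\mu-a1_c$, with $c\ni x$. By (3), all partial sums satisfy
$$\Big|\sum_t\delta(i_t)\xi_t\Big|\le\Big(\lambda\sum_t\delta(i_t)^2\Big)^{1/2}+\sum_t\delta(i_t)\mu(i_t).\tag{12}$$
The exceptional event is negligible under the null law and under the laws with densities $L$ and $\ell_c$, because all these shifts lie between $0$ and $\mu$. Since $|Z|\le L+\sum_c\ell_c+w$, we may assume (12). The following three cases cover all outcomes.

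**Case 1: $V\le2\eta$.** We have $\log L=\sum_c\log\ell_c-X/2$ and $0\le X\le V$. By (12),
$$(\log L)^2+\sum_c(\log\ell_c)^2\lesssim\lambda V=o(1).$$
Expanding the exponentials gives $|Z|\lesssim\lambda V$. This case contributes $\lesssim\lambda^2\eta\iota$ to $\mathbb E\Psi(Z)$.

**Case 2: $V>2\eta$ and $W_c\le\eta$ for some $c\ni x$.** Then $V_c>\eta$. Write
$$Z=\ell_c(L/\ell_c-1)-\sum_{c'\ne c}(\ell_{c'}-1).$$
For $\delta=\mu-a1_c$ we have $\sum_t\delta^2\le\sum_t\delta\mu\le W_c$. So (12) gives
$$|\log(L/\ell_c)|+\Big|\sum_{c'\ne c}\log\ell_{c'}\Big|\lesssim\sqrt{\lambda W_c},\qquad\sum_{c'\ne c}(\log\ell_{c'})^2\lesssim\lambda W_c.$$
Hence $|Z|\lesssim Y_c\sqrt{\lambda W_c}$. By (11) and Cauchy–Schwarz, this case contributes $\lesssim\sqrt\lambda\,\iota^{3/2}/\eta$.

**Case 3: the event $\mathcal B$ that $W_c>\eta$ for every $c\ni x$.** On $\mathcal B$ we have $\eta<V\le X+\sum_cV_cW_c/\eta$. So (11) gives
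$$\mathbb P(\mathcal B)+\mathbb E\Big[\sum_cY_c;\mathcal B\Big]\lesssim\iota^2/\eta^2.\tag{13}$$

Each $W_c$ is nondecreasing in time. Stop when the query that brings about $\mathcal B$ has been chosen but not answered. Over the answered queries, some $c$ has $W_c\le\eta$. At this moment, (12) gives $L\le2$ if $V_c\le\eta$, and $L\le2\ell_c$ otherwise. Optional stopping for $L$ and for each $\ell_c$ yields
$$\mathbb E[L;\mathcal B]\le2\,\mathbb P(\mathcal B)+2\,\mathbb E\Big[\sum_cY_c;\mathcal B\Big]\lesssim\iota^2/\eta^2.$$

Next, let $\ell_c^*$ be $\ell_c$ stopped when $V_c$ first exceeds $\eta$. Outside a negligible event, $\ell_c^*\le2$ at all times, so $|\ell_c-\ell_c^*|\le2Y_c$. The martingale $\sum_c(\ell_c^*-1)$ then has conditional variances $\lesssim\mu(i_t)^2$, so its second moment is $\lesssim\mathbb EV\lesssim\iota$. By (13) and Cauchy–Schwarz,
$$\mathbb E\Big[\Big|\sum_c(\ell_c-1)\Big|;\mathcal B\Big]\lesssim\frac{\iota^{3/2}}\eta+\frac{\iota^2}{\eta^2}.$$

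Adding the three cases and using $b\ge\lambda^3$, we conclude that
$$G\,\mathbb E\Psi(Z)\lesssim G\Big(\lambda^2\eta\iota+\frac{\sqrt\lambda\,\iota^{3/2}}\eta+\frac{\iota^2}{\eta^2}\Big)=\frac{\lambda^2}b+\sqrt{\frac\lambda b}+\frac1{b^2}=o(1).\qquad∎$$
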